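\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Optimal Diffusion Processes of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a given stationary distribution and average variance $b$, the first eigenvalue of a diffusion process on an interval is at most $b$ divided by the variance of the distribution, and a linear drift attains this value. This paper extends that theorem to every eigenvalue $\lambda_k$ of reversible diffusion processes on convex domains of every dimension $d$. The variance is replaced by the optimal $k$-point quantization error $V_k$. If $d=1$ or $k\le 2$, it is shown that the optimal value of $\lambda_k$ is exactly $b/V_k$, and that every optimal drift is piecewise linear and points to the nearest point of an optimal codebook. For every other pair $(d,k)$ this formula fails for some distribution. In all cases the optimal value lies between $b/V_k$ and $C\min\{d,\log(k+1)\}\,b/V_k$, and the factor $\min\{d,\log(k+1)\}$ is sharp up to the universal constant $C$.
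\end{abstract}

\section{Introduction}

Diffusion processes with a prescribed stationary distribution $\pi$ are used both as statistical models \cite{BSS} and as samplers. A reversible process relaxes at the rates $0=\lambda_0\le\lambda_1\le\lambda_2\le\cdots$ given by the spectrum of its generator. The rate $\lambda_1$ governs convergence from a general initial distribution, and $\lambda_k$ governs convergence once the $k-1$ slowest modes are in balance. Koehler, Lee and Vuong \cite{KLV} have shown that, under a warm start condition, starting from about $k$ samples of $\pi$ (up to logarithmic and accuracy factors) produces this balance. Thus $\lambda_k$ is a natural convergence rate for multimodal distributions. A change of time multiplies all rates by a constant, so processes are compared at a fixed average variance $b$.

Jafarizadeh \cite{Jaf} has maximized $\lambda_1$ on an interval. The optimal value is $b/\mathrm{Var}(\pi)$ and the optimal drift is linear. The optimal variance function is a multiple of the Stein kernel of $\pi$, whose weighted Poincar\'e inequality is proved in \cite{Sau}. Cui, Tong and Zahm \cite{CTZ}, building on \cite{Fat}, have obtained the same value and drift in $\R^d$ when the moment map of $\pi$ is strictly convex and twice continuously differentiable. Related problems on tori and compact manifolds are studied in \cite{LPRSS,Nay}. All these works concern $\lambda_1$. For higher eigenvalues, Colbois and El Soufi \cite{CE} have proved the bound $C_d\,b\,(k/|\Omega|)^{2/d}$ when $\pi$ is uniform on a bounded domain $\Omega$ and the variance function is scalar. For the uniform distribution on an interval the problem is the classical shallow canal problem of Troesch \cite{Tro}, and no novelty is claimed for that case.

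In this paper we treat all $k$, all $d$, matrix-valued variance functions, and all positive densities with finite second moment on a convex domain. The governing quantity is the least mean squared error $V_k$ of approximating $\pi$ by $k$ points. For $d=1$ or $k\le2$ we find the optimal rate $b/V_k$ and the drift of every optimal process, and for $d=1$ we list all optimal processes. Since $V_1=\mathrm{Var}(\pi)$, the case $k=d=1$ is the main theorem of \cite{Jaf}. On convex domains, the case $k=1$ gives the optimal value and drift of \cite{CTZ} without their regularity assumption. For the remaining pairs $(d,k)$ we show that $b/V_k$ can be exceeded, and that the largest possible gain is of order $\min\{d,\log(k+1)\}$.

Several tools are borrowed. The lower bound combines Poincar\'e's classical integration along chords with the observation in \cite{KLV} that a mixture of $k$ Poincar\'e inequalities gives a gap of order $k$. The exact upper bound uses the Borsuk--Ulam proof of the Hobby--Rice theorem \cite{HR}, familiar from the theory of widths \cite{Pin}, and folded test functions in the spirit of \cite{Nad,BH}. The general upper bound adapts the radii of Mettu and Plaxton \cite{MP} and the rounding of Jain and Vazirani \cite{JV}. It also uses Gaussian projection, as the higher-order Cheeger inequalities do \cite{LOT}, through a theorem of \cite{MMR}.

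Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:opt} derives the bounds, and Section \ref{sec:main} states the main results. Section \ref{sec:ex} gives examples and Section \ref{sec:con} concludes. The two longer constructions are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Reversible Diffusion Processes}

Throughout, $\Omega\subseteq\R^d$ is open and convex, possibly unbounded. The probability density $\pi$ is positive almost everywhere on $\Omega$, vanishes outside $\Omega$, and has finite second moment. We write $d\pi=\pi(x)\,dx$, and $\varpi=3.14\ldots$ for the circle constant.

Consider $dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t)$ with reflecting boundary. Its variance function $A=\frac12\sigma\sigma^{\top}$ is a measurable field of positive semidefinite matrices, and its average variance is
\begin{equation}\label{eq:budget}
\int \tr A\,d\pi=b,\qquad 0<b<\infty .
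\end{equation}
For $d=1$, $b$ is the quantity $\widehat\sigma^2/2$ of \cite{Jaf}. Detailed balance, $\mu\pi=\operatorname{div}(A\pi)$, shows that the process is determined by $A$. In weak form, we say that $A$ \emph{has drift $\mu$}, with no boundary term, if
\begin{equation}\label{eq:drift}
\int A\nabla f\,d\pi=-\int\mu f\,d\pi\qquad\text{for all bounded Lipschitz } f.
\end{equation}

Let $\Lip\subset L^2(\pi)$ be the space of Lipschitz functions on $\Omega$. Put $\cE(f,g)=\int\nabla f\cdot A\nabla g\,d\pi$ and $\cE(f)=\cE(f,f)$. The convergence rate of order $k\ge1$ is
\begin{equation}\label{eq:minmax}
\lambda_k(A)=\inf_{\substack{L\subset\Lip\\ \dim L=k+1}}\ \max_{0\ne f\in L}\ \frac{\cE(f)}{\int f^2\,d\pi}.
\end{equation}
If $\cE$ is closable, these are the min-max values of the negative generator of its closure, and they are its eigenvalues as long as they lie below the essential spectrum. Our proofs need neither closability nor a discrete spectrum. By counting dimensions, $\lambda_k(A)\ge\lambda$ whenever $\cE(f)\ge\lambda\int f^2d\pi$ on the common kernel of at most $k$ linear functionals.

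\subsection{Quantization Error}

For a probability measure $\nu$ on $\R^m$ with finite second moment, let
\[
V_k(\nu)=\min_{S\subset\R^m,\ 1\le|S|\le k}\ \int\dist(x,S)^2\,d\nu(x).
\]
The minimum is attained \cite{GL}, and a minimizer $S$ is called an optimal codebook. We write $c_S(x)$ for the point of $S$ nearest to $x$. The sets on which $c_S$ is constant are the cells of $S$, and they are convex up to Lebesgue null sets. In an optimal codebook for $\pi$, each point whose cell has positive mass is the mean of that cell, since otherwise moving it to the mean would lower the error. Note that $V_k(\pi)>0$ and that $V_1(\pi)$ is the trace of the covariance matrix. Distance functions are $1$-Lipschitz, so $V_k^{1/2}$ is $1$-Lipschitz for the Wasserstein distance $W_2$.

\subsection{Test Maps}

Let $F$ be a Lipschitz map from $\R^m$ to a separable Hilbert space $H$, with coordinates $f_i$ in an orthonormal basis. Let $T_F=\sum_i f_i\otimes f_i$ be the operator on $L^2(\nu)$ with kernel $\langle F(x),F(y)\rangle$. Denote by $R_k(F,\nu)$ the sum of all its eigenvalues except the $k$ largest. The singular value decomposition gives
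\begin{equation}\label{eq:svd}
R_k(F,\nu)=\inf_{E}\sum_i\dist_{L^2(\nu)}(f_i,E)^2=\inf_{H_0}\int\dist(F(x),H_0)^2\,d\nu(x),
\end{equation}
where $E\subset L^2(\nu)$ and $H_0\subset H$ range over subspaces of dimension at most $k$.

\section{Optimal Diffusion Processes of Order $k$}\label{sec:opt}

For given $\pi$ and $b$, the quantity to be determined is
\[
\Lambda_k(\pi,b)=\sup\{\lambda_k(A): A\text{ satisfies \eqref{eq:budget}}\}.
\]
In this section $V_k=V_k(\pi)$.

\subsection{Construction of the Process}

\begin{lemma}\label{lem:lower}
For every optimal codebook $S$ there is a variance function $A_S$ that satisfies \eqref{eq:budget}, has $\lambda_k(A_S)\ge b/V_k$, and has drift $(b/V_k)(c_S(x)-x)$.
\end{lemma}

\begin{proof}
Let $\Omega_j\subset\Omega$ be the cells with mass $w_j>0$. Define a positive semidefinite matrix-valued measure $M$ by
\begin{equation}\label{eq:chord}
\int h\,dM=\sum_j\frac1{2w_j}\int_{\Omega_j}\int_{\Omega_j}\int_0^1h\big((1-s)x+sy\big)\,(y-x)(y-x)^{\top}\,ds\,d\pi(x)\,d\pi(y).
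\end{equation}
Its total trace is $\int|x-c_S(x)|^2d\pi=V_k$. By convexity it is carried by $\Omega$. For fixed $y$ and $s<1$, the preimage of a Lebesgue null set under $x\mapsto(1-s)x+sy$ is null. Hence $dM=A_*\,d\pi$ for a variance function $A_*$.

For the same reason, a given $f\in\Lip$ is differentiable at almost every point of almost every chord. Therefore
\[
f(y)-f(x)=\int_0^1\nabla f\big((1-s)x+sy\big)\cdot(y-x)\,ds
\]
for almost every $(x,y)$. The Cauchy--Schwarz inequality gives
\[
\int\nabla f\cdot A_*\nabla f\,d\pi\ge\sum_j\frac1{2w_j}\int_{\Omega_j}\int_{\Omega_j}(f(y)-f(x))^2\,d\pi\,d\pi .
\]
The right side equals $\int f^2d\pi$ when $f$ has mean zero on each cell, so $\lambda_k(A_*)\ge1$. Similarly,
\[
\int A_*\nabla f\,d\pi=\sum_j\frac1{2w_j}\int_{\Omega_j}\int_{\Omega_j}(y-x)(f(y)-f(x))\,d\pi\,d\pi=\int(x-c_S(x))f\,d\pi .
\]
Take $A_S=(b/V_k)A_*$.
\end{proof}

\subsection{Exact Upper Bound}

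\begin{lemma}\label{lem:exact}
Let $d=1$ or $k\le2$, and let $A$ satisfy \eqref{eq:budget}. Then $\lambda_k(A)\le b/V_k$. If equality holds, then $A$ has drift $(b/V_k)(c_S(x)-x)$ for some optimal codebook $S$.
\end{lemma}

\begin{proof}
We may assume that $\lambda=\lambda_k(A)>0$. Put $q(f,g)=\cE(f,g)-\lambda\int fg\,d\pi$. By \eqref{eq:minmax}, a subspace of $\Lip$ on which $q$ is negative definite has dimension at most $k$. Choose a maximal such subspace $N$ containing the constants, and let $N^\perp$ be its $q$-orthogonal complement. Then $\Lip=N\oplus N^\perp$, and $q\ge0$ on $N^\perp$ by maximality. Write $N=\operatorname{span}\{1,\phi_1,\dots,\phi_{k-1}\}$, where each $\phi_i$ has mean zero and may be the zero function. The functionals $\ell_i=q(\cdot,\phi_i)$ vanish on constants. A function lies in $N^\perp$ exactly when it has mean zero and is annihilated by every $\ell_i$.

\emph{Test functions.} Since $d=1$ or $k\le2$, the $k-1$ vectors $(\ell_i(x_1),\dots,\ell_i(x_d))$ lie on one line through the origin. Rotate the coordinates so that this line is the first axis. If $\bar x$ is the mean of $\pi$, then $f_j=x_j-\bar x_j$ lies in $N^\perp$ for $2\le j\le d$.

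The first coordinate has to be folded. Fix an increasing homeomorphism $h:\R\to(0,1)$. For a unit vector $y\in\R^k$, put
\[
\epsilon_y(s)=\sgn y_i\quad\text{when}\quad y_1^2+\dots+y_{i-1}^2\le h(s)<y_1^2+\dots+y_i^2 .
\]
Let $g_y(x)$ be $\int_0^{x_1}\epsilon_y(s)\,ds$ minus its mean under $\pi$. If $y^{(n)}\to y$, then $\epsilon_{y^{(n)}}\to\epsilon_y$ almost everywhere. By dominated convergence, the odd map $y\mapsto(\ell_i(g_y))_{i<k}\in\R^{k-1}$ is continuous. By the Borsuk--Ulam theorem it vanishes at some $y$. Put $f_1=g_y\in N^\perp$ and $\epsilon=\epsilon_y$.

\emph{The inequality.} The gradients of $f_1,\dots,f_d$ are orthonormal almost everywhere, so $\sum_j\cE(f_j)=b$. The space is divided into at most $k$ slabs, on the $i$-th of which $f_1=\pm(x_1-\gamma_i)$ for a constant $\gamma_i$. On that slab put $c(x)=(\gamma_i,\bar x_2,\dots,\bar x_d)$. Then $\sum_jf_j^2=|x-c(x)|^2$, and $c$ takes at most $k$ values. Hence
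\begin{equation}\label{eq:chain}
0\le\sum_jq(f_j,f_j)=b-\lambda\int|x-c(x)|^2d\pi\le b-\lambda V_k .
\end{equation}

\emph{The case of equality.} Suppose that $b=\lambda V_k$. Then $\int|x-c(x)|^2d\pi=V_k$. It follows that the values of $c$ form an optimal codebook $S$, that $c=c_S$ almost everywhere on $\Omega$, and that $x-c(x)$ integrates to zero over each slab. Also $q(f_j,f_j)=0$ for every $j$. By the Cauchy--Schwarz inequality, $q(f_j,\cdot)$ vanishes on $N^\perp$, and hence on $\Lip$. For $j\ge2$ this is the $j$-th component of \eqref{eq:drift} with $\mu=\lambda(c-x)$. For $j=1$ it reads
\begin{equation}\label{eq:signed}
\int\epsilon(x_1)\,(A\nabla f)_1\,d\pi=\lambda\int\epsilon(x_1)\,(x-c(x))_1\,f\,d\pi,\qquad f\in\Lip .
\end{equation}

It remains to remove the signs. Let $\{x_1=t\}$ separate two slabs, and put $\theta_\delta=\min\{1,(x_1-t)_+/\delta\}$. For small $\delta$, \eqref{eq:signed} with $f=\theta_\delta$ gives
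\[
\frac1\delta\int_{t<x_1<t+\delta}A_{11}\,d\pi=\lambda\Big|\int f_1\theta_\delta\,d\pi\Big|\ \longrightarrow\ \lambda\Big|\int_{x_1>t}f_1\,d\pi\Big|=0\qquad(\delta\to0).
\]
Now apply \eqref{eq:signed} to $f\theta_\delta$, with $f$ bounded and Lipschitz. The term containing $\nabla\theta_\delta$ tends to zero by the last display. So \eqref{eq:signed} holds for $f$ with both integrals restricted to $\{x_1>t\}$, and by subtraction it holds on each slab. There $\epsilon$ is constant and cancels. Summing over the slabs gives the first component of \eqref{eq:drift}.
\end{proof}

\subsection{General Upper Bound}

For the other pairs $(d,k)$, the folded coordinates are replaced by a map into Hilbert space. The following lemma is proved in Appendix \ref{app:map}.

\begin{lemma}\label{lem:map}
Let $K=22200$. For every $k\ge1$ and every probability measure $\nu$ on $\R^m$ with finite second moment,
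\[
\sup\{R_k(F,\nu):F:\R^m\to\ell^2\text{ is $1$-Lipschitz}\}\ge\frac{V_k(\nu)}{Km}.
\]
\end{lemma}

We also use \cite[Theorem 1.3]{MMR} for Gaussian matrices, with $p=2$ and $\varepsilon=\delta=1/5$. It gives a universal constant $C_0$ and, for each $k$, an integer $m\le C_0\log(k+1)$ with the following property. Let $G$ be an $m\times d$ matrix with independent $N(0,1/m)$ entries, and let $X\subset\R^d$ be finite. With probability at least $4/5$, applying $G$ changes the cost of every partition of $X$ into $k$ parts by a factor of at most $6/5$. Here the cost is the sum of the squared distances from the points to the means of their parts.

\begin{lemma}\label{lem:upper}
There is a universal constant $C$ such that $\lambda_k(A)\le C\min\{d,\log(k+1)\}\,b/V_k$ for every $A$ satisfying \eqref{eq:budget}.
\end{lemma}

\begin{proof}
Put $\lambda=\lambda_k(A)$. Let $G:\R^d\to\R^m$ be linear, let $F:\R^m\to\ell^2$ be $1$-Lipschitz, and let $f_i$ be the coordinates of $F\circ G$. Diagonalize $\cE$ on $\operatorname{span}\{f_1,\dots,f_n\}$ with respect to the inner product of $L^2(\pi)$. By \eqref{eq:minmax}, at most $k$ eigenvalues are smaller than $\lambda$. If $E$ is spanned by their eigenvectors, then $\cE(f_i)\ge\lambda\dist(f_i,E)^2$ for $i\le n$. By \eqref{eq:svd},
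\[
\lambda R_k(F,G_\#\pi)=\lambda R_k(F\circ G,\pi)\le\sum_{i\le n}\cE(f_i)+\lambda\sum_{i>n}\int f_i^2\,d\pi ,
\]
where $G_\#\pi$ is the image measure. The last sum tends to zero as $n\to\infty$. At almost every point, $\sum_i(\nabla f_i\cdot\xi)^2\le|G\xi|^2$ for all $\xi$, and so $\sum_i\nabla f_i\cdot A\nabla f_i\le\tr(GAG^\top)$. Taking the supremum over $F$ and using Lemma \ref{lem:map}, we obtain
\begin{equation}\label{eq:proj}
\lambda\,V_k(G_\#\pi)\le Km\int\tr(GAG^\top)\,d\pi .
\end{equation}
The choice $G=I$ gives $\lambda V_k\le Kdb$.

Next take the Gaussian matrix $G$ described above. The cited theorem gives $\E V_k(G_\#\nu)\ge\frac45\cdot\frac56V_k(\nu)=\frac23V_k(\nu)$ whenever $\nu$ is uniform on a finite set. Such measures approximate $\pi$ in $W_2$, and
\[
|V_k(G_\#\nu)^{1/2}-V_k(G_\#\pi)^{1/2}|\le\|G\|\,W_2(\nu,\pi).
\]
Hence $\E V_k(G_\#\pi)\ge\frac23V_k$. Since $\E\,G^\top G=I$, the expectation of \eqref{eq:proj} gives $\lambda V_k\le\frac32KC_0\log(k+1)\,b$.
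\end{proof}

\section{Main Results}\label{sec:main}

The following theorem collects the results of Section \ref{sec:opt} and the appendices.

\begin{theorem}\label{thm:main}
Let $\pi$ be a probability density with finite second moment that is positive almost everywhere on an open convex set $\Omega\subseteq\R^d$ and zero elsewhere. Let $b>0$ and $k\ge1$.
\begin{enumerate}
\item[(i)] If $d=1$ or $k\le2$, the optimal convergence rate and relaxation time of order $k$ are
\begin{equation}\label{eq:main}
\Lambda_k(\pi,b)=\frac{b}{V_k(\pi)},\qquad\tau_k=\frac1{\Lambda_k(\pi,b)}=\frac{V_k(\pi)}{b}.
\end{equation}
The optimum is attained. Every optimal process has drift
\begin{equation}\label{eq:optdrift}
\mu(x)=\frac{b}{V_k(\pi)}\big(c_S(x)-x\big)
\end{equation}
for some optimal codebook $S$, and every optimal codebook occurs. For $d=1$ the optimal variance functions are exactly, up to null sets,
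\begin{equation}\label{eq:optvar}
\frac12\sigma^2(x)=\frac{b}{V_k(\pi)\,\pi(x)}\int_{-\infty}^x\big(c_S(y)-y\big)\pi(y)\,dy,
\end{equation}
with $S$ an optimal codebook.
\item[(ii)] For all $d$ and $k$, with a universal constant $C$,
\[
\frac{b}{V_k(\pi)}\le\Lambda_k(\pi,b)\le C\min\{d,\log(k+1)\}\,\frac{b}{V_k(\pi)} .
\]
\item[(iii)] Let $\Gamma(d,k)$ be the supremum of $\Lambda_k(\pi,b)V_k(\pi)/b$ over smooth positive densities on $\R^d$ with finite second moment. Then $\Gamma(d,k)>1.13$ whenever $d\ge2$ and $k\ge3$. Moreover, $\Gamma(d,k)\ge c\min\{d,\log(k+1)\}$ for all $d$ and $k$, with a universal constant $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:lower} and \ref{lem:exact} give all of (i) except \eqref{eq:optvar}. Let $d=1$, and suppose that $A$ has the drift \eqref{eq:optdrift}. The function $w(x)=\int_{-\infty}^x\mu\,d\pi$ vanishes at $\pm\infty$. Integration by parts turns \eqref{eq:drift} into $\int(A\pi-w)f'\,dx=0$ for every continuous, compactly supported $f'$. Thus $A\pi=w$ almost everywhere. This applies to every optimal $A$, and to $A_S$ for every optimal codebook $S$, which proves \eqref{eq:optvar}. Part (ii) follows from Lemmas \ref{lem:lower} and \ref{lem:upper}. Part (iii) is proved in Appendix \ref{app:sharp}.
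\end{proof}

The concavity of the optimal relaxation time, proved in \cite{Jaf} for $k=d=1$, extends as well.

\begin{lemma}
If $d=1$ or $k\le2$, then for fixed $\Omega$ and $b$ the optimal relaxation time $\tau_k$ is concave in $\pi$.
\end{lemma}

\begin{proof}
By \eqref{eq:main}, $\tau_k$ is the minimum over $S$ of the linear functions $\pi\mapsto b^{-1}\int\dist(x,S)^2d\pi$.
\end{proof}

The variance function \eqref{eq:optvar} vanishes at the boundaries between cells. The optimal value does not depend on admitting such degenerate processes.

\begin{lemma}
The supremum $\Lambda_k(\pi,b)$ is unchanged if each $A$ is required to be bounded below by a positive multiple of $I$. If $\pi$ is locally bounded away from zero in $\Omega$, the form $\cE$ of every such $A$ is closable.
\end{lemma}

\begin{proof}
The function $(1-\varepsilon)A+\varepsilon(b/d)I$ satisfies \eqref{eq:budget}, and its rate of order $k$ is at least $(1-\varepsilon)\lambda_k(A)$. For closability, let $f_n\to0$ in $L^2(\pi)$ be Cauchy for $\cE$. Then $f_n\to0$ in $H^1_{\rm loc}(\Omega)$, so $\nabla f_n\to0$ almost everywhere along a subsequence. Fatou's lemma gives $\cE(f_n)\le\sup_{j\ge n}\cE(f_n-f_j)\to0$.
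\end{proof}

\section{Examples of Optimal Processes}\label{sec:ex}

\subsection{Processes on an Interval}

Table \ref{tab} evaluates \eqref{eq:main} and \eqref{eq:optvar} for three densities whose optimal codebooks are classical \cite{GL}. In it, $\Pi$ is the distribution function of $\pi$.

\begin{table}[ht]
\centering
\caption{Optimal processes of order $k$. In each case $\mu(x)=\Lambda_k\,(c_S(x)-x)$.}\label{tab}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|c|}\hline
$\pi$ & $k$ & $S$ & $\Lambda_k$ & $\sigma^2(x)/2$\\ \hline
Uniform on $(0,1)$ & any & $\{\frac{2j-1}{2k}\}_{j=1}^k$ & $12k^2b$ & $6b(kx-j+1)(j-kx)$ on $(\frac{j-1}k,\frac jk)$\\ \hline
Laplace, $\frac12e^{-|x|}$ & $2$ & $\{\pm1\}$ & $b$ & $b|x|$\\ \hline
Standard normal & $2$ & $\{\pm\sqrt{2/\varpi}\}$ & $\frac{\varpi b}{\varpi-2}$ & $\Lambda_2\Big(1-\sqrt{2/\varpi}\,\frac{1-\Pi(|x|)}{\pi(x)}\Big)$\\ \hline
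\end{tabular}
\end{table}

\subsection{Processes of High Order}

Let $d=1$, and suppose that $\pi$ has a finite moment of some order greater than two. Then $k^2V_k(\pi)\to\frac1{12}(\int\pi^{1/3}dx)^3$ by \cite[Theorem 6.2]{GL}. Theorem \ref{thm:main} therefore gives
\[
\Lambda_k(\pi,b)\sim\frac{12\,k^2\,b}{\big(\int\pi(x)^{1/3}dx\big)^3}\qquad(k\to\infty).
\]

\section{Conclusions}\label{sec:con}

The ratio of the average variance to the variance of $\pi$ is the first term of the sequence $b/V_k$. This sequence gives every optimal rate on an interval, and the first two optimal rates in every dimension. In general it gives the optimal rate up to a factor whose worst case is of order $\min\{d,\log(k+1)\}$. We have not optimized the universal constants. For $d\ge2$ and $k\ge3$, the exact value of $\Lambda_k$ for a given distribution is left open.

\appendix

\section{Construction of the Test Map}\label{app:map}

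This appendix proves Lemma \ref{lem:map}. By the second formula in \eqref{eq:svd}, $R_k(F,\cdot)^{1/2}$ is $1$-Lipschitz for $W_2$ whenever $F$ is $1$-Lipschitz. The same holds for $V_k^{1/2}$, so we may assume that $\nu$ has finite support $X$. Write $V_n=V_n(\nu)$. We may also assume that $V_k>0$.

\paragraph{Step 1: a price for one point.} We claim that there is $z>0$ with
\begin{equation}\label{eq:price}
V_n+z(n-k)\ge V_k/6\qquad\text{for all }n\ge1 .
\end{equation}
Let $1\le n_1<k<n_2$, and write $k=\alpha n_1+\beta n_2$ with $\alpha+\beta=1$. Following \cite{JV}, we first show that
\begin{equation}\label{eq:bipoint}
V_k\le6(\alpha V_{n_1}+\beta V_{n_2}).
\end{equation}
Take optimal codebooks $S_1,S_2$ with exactly $n_1,n_2$ points, adding points if necessary. Choose $S_2'\subset S_2$ of size $n_1$ that contains, for each point of $S_1$, a nearest point of $S_2$. Form a random codebook by taking $S_1$ with probability $\alpha$ and $S_2'$ otherwise. Independently, add a uniformly chosen subset of $S_2\setminus S_2'$ of size $k-n_1$. Each point of $S_2\setminus S_2'$ is added with probability $\beta$.

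Fix $x$, put $d_i=\dist(x,S_i)$, and let $s\in S_2$ be nearest to $x$. The triangle inequality gives $\dist(x,S_2')\le2d_1+d_2$. If $s\in S_2'$, the expected squared distance from $x$ to the codebook is at most $\alpha d_1^2+\beta d_2^2$. Otherwise it is at most
\[
\beta d_2^2+\alpha^2d_1^2+\alpha\beta(2d_1+d_2)^2\le6(\alpha d_1^2+\beta d_2^2),
\]
because $(2d_1+d_2)^2\le5(d_1^2+d_2^2)$. Integration proves \eqref{eq:bipoint}.

Now put $z=\max_{n>k}(V_k/6-V_n)/(n-k)$. Since $V_n=0$ for large $n$, this maximum is positive and is attained at some $n_2$. For $n\ge k$, \eqref{eq:price} is immediate. For $n=n_1<k$, it follows from \eqref{eq:bipoint}:
\[
\alpha(V_{n_1}-V_k/6)\ge\beta(V_k/6-V_{n_2})=\beta z(n_2-k)=\alpha z(k-n_1).
\]

\paragraph{Step 2: radii and disjoint balls.} Put $t=z/150$. In the manner of \cite{MP}, define $r(x)>0$ for $x\in\R^m$ by
\[
\int\big(r(x)-|x-y|\big)_+^2\,d\nu(y)=t .
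\]
The integral is continuous in the radius and strictly increasing once it is positive, so $r$ is well defined. By the triangle inequality $r$ is $1$-Lipschitz. Restricting the integral to the open ball $B(x,r(x)/2)$ gives
\begin{equation}\label{eq:mass}
r(x)^2\,\nu\big(B(x,r(x)/2)\big)\le4t .
\end{equation}

Go through $X$ in order of nondecreasing $r$, and select $x$ if $|x-s|>3r(x)$ for every previously selected $s$. Let $S$ be the selected set and $n=|S|$. Distinct $s,s'\in S$ satisfy $|s-s'|>3\max\{r(s),r(s')\}$, so the balls $B_s=B(s,r(s))$ are disjoint. For each $x\in X$ there is $s(x)\in S$ with
\begin{equation}\label{eq:net}
r(s(x))\le r(x),\qquad|x-s(x)|\le3r(x).
\end{equation}
Moreover,
\begin{equation}\label{eq:compare}
\tfrac23r(s)\le r(x)\le2r(s)\qquad\text{for }x\in X\cap B_s .
\end{equation}
The upper bound holds because $r$ is $1$-Lipschitz. The lower bound follows from \eqref{eq:net} if $s(x)=s$, and otherwise from $3r(s)<|s-s(x)|\le r(s)+3r(x)$.

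Put $h_s(x)=(r(s)-|x-s|)_+$ and $F_1=(h_s)_{s\in S}$. This map is $1$-Lipschitz, since $h_s(x)+h_{s'}(y)\le|x-y|$ for $x\in B_s$, $y\in B_{s'}$ and $s\ne s'$. The functions $h_s$ are orthogonal in $L^2(\nu)$ and have squared norm $t$. Hence $T_{F_1}=tP$, where $P$ is the orthogonal projection onto their $n$-dimensional span. Let $Q=I-P$.

\paragraph{Step 3: a map at scale $r(x)$.} Let $\psi$ be the positive multiple of $(1-|u|^2)_+^m$ with norm one in $L^2(\R^m)$, and put $\chi=\frac m2\psi+u\cdot\nabla\psi$. With $Y=|u|^2/(1-|u|^2)$, on the unit ball we have
\[
|\nabla\psi|^2=4m^2Y(1+Y)\psi^2,\qquad\chi=2m\big(\tfrac14-Y\big)\psi .
\]
Under the density $\psi^2$, the variable $|u|^2$ has the $\mathrm{Beta}(m/2,2m+1)$ distribution. Thus $\E Y=\frac14$ and $\operatorname{Var}Y=\frac5{16(2m-1)}$. It follows that
\[
\langle\psi,\chi\rangle=0,\qquad\|\partial_1\psi\|^2=\frac{5m^2}{2(2m-1)}\le\frac{5m}2,\qquad\|\chi\|^2=\frac{5m^2}{4(2m-1)}\le\frac{5m}4 .
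\]

Since $\psi$ is in $H^1$ and has compact support, $\Psi(x,\rho)=\rho^{1-m/2}\psi((\cdot-x)/\rho)$ is a $C^1$ map from $\R^m\times(0,\infty)$ to $L^2(\R^m)$. Up to a unitary translation and dilation, its derivative in the direction $(\xi,\eta)$ is $-\xi\cdot\nabla\psi+\eta(\psi-\chi)$. The first term is odd and the second is even, so they are orthogonal. Integrating along a segment gives
\[
\|\Psi(x,\rho)-\Psi(x',\rho')\|^2\le\tfrac{5m}2|x-x'|^2+\big(1+\tfrac{5m}4\big)|\rho-\rho'|^2 .
\]
Define
\[
F_2(x)=5\,\Psi\big(x,r(x)/5\big)=r(x)\,U_x .
\]
Here $U_x$ is a nonnegative unit vector of $L^2(\R^m)$ that vanishes outside $B(x,r(x)/5)$, and the density $U_x^2$ has mean $x$. The squared Lipschitz constant of $F_2$ is at most $\frac{125m}2+1+\frac{5m}4\le65m$.

If $\langle U_x,U_y\rangle\ne0$, then $5|x-y|<r(x)+r(y)\le2r(x)+|x-y|$. In that case $|x-y|<r(x)/2$ and $r(y)\le\frac32r(x)$. By \eqref{eq:mass}, the symmetric nonnegative kernel of $T_{F_2}$ has row integrals at most $6t$. The Schur test gives
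\begin{equation}\label{eq:norm}
\|T_{F_2}\|\le6t .
\end{equation}

\paragraph{Step 4: a codebook with $n$ points.} We claim that
\begin{equation}\label{eq:trace}
V_n\le25\tr(QT_{F_2}Q).
\end{equation}
Put $v_s=t^{-1}\int h_sF_2\,d\nu$. Applying $Q$ to each coordinate of $F_2$ shows that
\[
\tr(QT_{F_2}Q)=\int e(x)^2\,d\nu(x),\qquad e(x)=\Big\|F_2(x)-\sum_{s}h_s(x)v_s\Big\| .
\]
The function $v_s$ is nonnegative and nonzero. By \eqref{eq:compare}, all $U_x$ with $x\in X\cap B_s$ vanish outside $B(s,\frac75r(s))$, and so does $v_s$. Put $w_s=v_s/\|v_s\|$ and $c_s=\int u\,w_s(u)^2\,du$. Then $|c_s-s|\le\frac75r(s)$.

For $x\in X\cap B_s$ we have $x-c_s=\int(u-s)(U_x^2-w_s^2)\,du$. By the Cauchy--Schwarz inequality and \eqref{eq:compare},
\begin{align*}
|x-c_s|&\le\tfrac75r(s)\,\|U_x-w_s\|\,\|U_x+w_s\|=\tfrac{14}5r(s)\sqrt{1-\langle U_x,w_s\rangle^2}\\
&\le\tfrac{21}5\dist\big(F_2(x),\R w_s\big)\le5e(x).
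\end{align*}
If $x\in X$ lies in none of the balls $B_s$, then $e(x)=r(x)$, and \eqref{eq:net} gives $|x-c_{s(x)}|\le(3+\frac75)r(x)\le5e(x)$. The codebook $\{c_s\}_{s\in S}$ therefore proves \eqref{eq:trace}.

\paragraph{Step 5: the combined map.} Let $F=(3F_1,F_2)$. Its squared Lipschitz constant is at most $9+65m\le74m$, and $T_F=9tP+T_{F_2}$. For $g\in L^2(\nu)$, apply $\|a+a'\|^2\ge\frac12\|a\|^2-\|a'\|^2$ with $a=T_{F_2}^{1/2}Qg$ and $a'=T_{F_2}^{1/2}Pg$. Together with \eqref{eq:norm}, this gives $T_{F_2}\succeq\frac12QT_{F_2}Q-6tP$. Hence
\[
T_F\succeq T':=3tP+\tfrac12QT_{F_2}Q,\qquad0\preceq T'\preceq3tI .
\]
Let $P_E$ be any orthogonal projection of rank at most $k$. By \eqref{eq:trace}, \eqref{eq:price} and $z=150t$,
\[
\tr\big(T_F(I-P_E)\big)\ge\tr T'-3tk\ge3t(n-k)+\frac{V_n}{50}=\frac{V_n+z(n-k)}{50}\ge\frac{V_k}{300}.
\]
Thus $R_k(F,\nu)\ge V_k/300$. The map $F/\sqrt{74m}$ is $1$-Lipschitz, its target is isometric to $\ell^2$, and $300\cdot74=K$. This proves Lemma \ref{lem:map}. \qed

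\section{Sharpness of the Bounds}\label{app:sharp}

This appendix proves Theorem \ref{thm:main}(iii). The first step transfers an example to higher dimensions, higher orders and smooth densities.

\begin{lemma}\label{lem:transfer}
Let $\nu$ be a compactly supported probability measure on $\R^m$, and let $A_0$ be a bounded Borel field of positive semidefinite matrices with $b_0=\int\tr A_0\,d\nu>0$. Let $E\subset L^2(\nu)$ have dimension at most $k_0$, and let $\lambda>0$. Suppose that
\[
\lambda\int f^2\,d\nu\le\int\nabla f\cdot A_0\nabla f\,d\nu
\]
for every smooth $f$ orthogonal to $E$. Then $\Gamma(d,k)\ge\lambda V_{k_0}(\nu)/b_0$ for all $d\ge m$ and $k\ge k_0$.
\end{lemma}

\begin{proof}
Regard $\R^m$ as a subspace of $\R^d$, and extend $A_0$ by zero entries. This preserves the hypothesis. It also preserves $V_{k_0}(\nu)$, since a codebook can be projected onto $\R^m$.

Next let $j=k-k_0$, and let $D$ be the diameter of the support of $\nu$. Choose points $p_1,\dots,p_j$ at distance more than $3D$ from each other and from this support. Put $\nu'=(\nu+\sum_i\delta_{p_i})/(j+1)$ and $A_0(p_i)=0$, and add the indicators of the $p_i$ to $E$. Then the hypothesis holds for $\nu'$, with $k$ and $b_0/(j+1)$ in place of $k_0$ and $b_0$. Since $(j+1)V_k(\nu')\le D^2$, an optimal codebook for $\nu'$ has a point within $D$ of each $p_i$, and a point within $D$ of the support of $\nu$. The first $j$ points are distinct and lie farther than $2D$ from that support, while the last is within $2D$ of all of it. So at most $k_0$ points serve $\nu$, and $(j+1)V_k(\nu')\ge V_{k_0}(\nu)$. It therefore suffices to treat $d=m$ and $k=k_0$.

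Let $\gamma$ be the density of $N(0,\varepsilon^2I)$, and define
\[
\pi=\nu*\gamma,\qquad A(y)=\frac1{\pi(y)}\int A_0(x)\gamma(y-x)\,d\nu(x)+\lambda\varepsilon^2I .
\]
The average variance of $A$ is $b_0+\lambda\varepsilon^2d$. Let $f$ be Lipschitz, and suppose that $\bar f=f*\gamma$ is orthogonal to $E$ in $L^2(\nu)$. This imposes at most $k$ linear conditions on $f$. The Gaussian Poincar\'e inequality, followed by the hypothesis and Jensen's inequality for $\nabla\bar f=(\nabla f)*\gamma$, gives
\[
\lambda\int f^2\,d\pi\le\lambda\int\bar f^{\,2}\,d\nu+\lambda\varepsilon^2\int|\nabla f|^2\,d\pi\le\int\nabla f\cdot A\nabla f\,d\pi .
\]
Hence $\lambda_k(A)\ge\lambda$. As $\varepsilon\to0$ we have $V_k(\pi)\to V_k(\nu)$, and the lemma follows.
\end{proof}

\paragraph{The circle.} Let $\nu$ be uniform on the unit circle in $\R^2$, and let $A_0(x)$ be the projection onto the tangent line, so that $b_0=1$. By Fourier series, the hypothesis of Lemma \ref{lem:transfer} holds with $E=\operatorname{span}\{1,x_1,x_2\}$, $k_0=3$ and $\lambda=4$.

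Among subsets of the circle of mass $p>0$, an arc has the mean of largest norm. This norm is $(\sin s)/s$, where $s=\varpi p$. So a cell of mass $p$ contributes at least $p-\sin^2s/(\varpi s)$ to the quantization error. Euler's product gives $\sin s\le se^{-s^2/6}$ on $[0,\varpi]$, whence
\[
\frac{\sin^2s}{s}\le se^{-s^2/3}\le\sqrt{\frac3{2e}}<\frac34 .
\]
Summing over at most three cells gives $V_3(\nu)\ge1-9/(4\varpi)$. Therefore $\Gamma(d,k)\ge4-9/\varpi>1.13$ for all $d\ge2$ and $k\ge3$.

\paragraph{The cube.} Let $k\ge4$ and $m=\min\{d,\lfloor\log_4k\rfloor\}$. Let $\nu$ be uniform on $[0,\varpi]^m$ and $A_0=I$, so that $b_0=m$. The Neumann eigenfunctions are $\prod_i\cos(\alpha_ix_i)$ with integers $\alpha_i\ge0$, and their eigenvalues are $\sum_i\alpha_i^2\ge\sum_i\alpha_i$. Those with $\sum_i\alpha_i<m$ span a space $E$ of dimension $\binom{2m-1}{m}\le4^m$. The hypothesis of Lemma \ref{lem:transfer} thus holds with $k_0=4^m$ and $\lambda=m$.

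For the quantization error we use Shannon's entropy argument. Let $Z$ have law $\nu$, and let $S$ be an optimal codebook of order $k_0$. The differential entropy $\mathsf h$ satisfies
\[
m\log\varpi=\mathsf h(Z)\le\log k_0+\mathsf h\big(Z-c_S(Z)\big)\le m\log4+\frac m2\log\frac{2\varpi e\,V_{k_0}(\nu)}{m},
\]
because a Gaussian maximizes entropy at a given second moment. Hence $V_{k_0}(\nu)\ge\varpi m/(32e)>m/28$, and
\[
\Gamma(d,k)\ge\tfrac1{28}\min\{d,\lfloor\log_4k\rfloor\}\qquad(k\ge4).
\]
For $k\le3$, Lemma \ref{lem:lower} gives $\Gamma(d,k)\ge1$. This completes the proof of Theorem \ref{thm:main}(iii). \qed

\end{document}
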